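# Subexponential Exact Algorithms for the Vehicle Routing Problem with Stochastic Demands on Random Planar Instances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the exact solution of the vehicle routing problem with stochastic demands (VRPSD) when $m$ vehicles serve $n$ customers placed independently and uniformly in a fixed polygonal region, possibly with obstacles. We assume that every customer sequence can be cut into $m$ routes that respect the capacity in expectation, and that the expected recourse cost lies between zero and $3m$ times the diameter of the region. The second assumption holds for classical recourse and for optimal restocking, under any joint distribution of the demands. With probability tending to one, the problem can be solved with $\exp(\tilde O(n^{3/4}m^{1/2}))$ operations and recourse evaluations. The same bound holds for the number of solutions explicitly eliminated by the integer L-shaped algorithm when it starts from the deterministic optimum. For $m\le\sqrt n$, the exponent is optimal up to logarithmic factors among deterministic algorithms that treat the recourse function as a black box. For classical recourse with finitely many independent demand types, or with independent Poisson demands of polynomially bounded integer means, the time falls to $\exp(\tilde O(n^{1/2}+n^{1/3}m^{2/3}))$. The main tool is an estimate of the number of near-optimal traveling salesman tours through random points, tight up to logarithmic factors in the exponent.

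**Keywords:** Stochastic vehicle routing, exact algorithms, integer L-shaped algorithm, probabilistic analysis, near-optimal tours.

## 1. Introduction

In the vehicle routing problem with stochastic demands (VRPSD), routes are planned before the demands are known. A vehicle that runs out of capacity must take a recourse action, and the objective is the planned length plus the expected cost of recourse. Under the classical policy, the vehicle makes a round trip to the depot from the customer at which it fails (Dror et al. [5]). Under optimal restocking, it may also return preventively between two customers (Yang et al. [22]).

The integer L-shaped algorithm of Laporte and Louveaux [14] was applied to stochastic routing by Gendreau et al. [8]. It evaluates the recourse of promising solutions and removes them one at a time. Hjorring and Holt [11], Laporte et al. [15] and Jabali et al. [13] reduced this enumeration with lower bounding functionals (LBFs) built on partial routes. These inequalities were later corrected, strengthened and disaggregated (Hoogendoorn and Spliet [12], Parada et al. [20], Legault et al. [16], Ota and Fukasawa [19]). Such algorithms work best on instances with a few long routes [16].

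Our starting point is the study of Jabali et al. [13]. They observe that the VRPSD is much harder to solve than its deterministic counterpart, and they measure progress by the number of feasible solutions that must be eliminated explicitly. Their instances have a small fleet and uniformly distributed customers in a square with obstacles. This raises two questions. How many solutions must be examined on such instances? How much harder than the deterministic problem are they?

The available theory does not answer these questions. Dynamic programming over customer subsets takes exponential time, even for deterministic routing (Held and Karp [10]; see Mai [17] for recent progress). It does not directly apply when the recourse depends on the entire sequence. The Euclidean traveling salesman problem (TSP) can be solved in time $2^{O(\sqrt n)}$ (de Berg et al. [4]), but that algorithm uses geometric properties of shortest tours. An optimal stochastic route need not be a shortest tour, and it may cross itself [5]. We know of no published bound of the form $\exp(n^{1-\varepsilon})$ for the VRPSD, even with one vehicle and random customers.

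This paper makes three contributions. All hold with probability tending to one for uniformly distributed customers. The routing results use the two assumptions stated in the abstract and formalized in Section 2.1. The symbols $\tilde O$, $\tilde\Omega$ and $\tilde\Theta$ hide powers of $\log n$.

First, we count near-optimal tours. Scale the region to have area $n$. For all $1\le B\le n$, the number of TSP tours within an additive amount $B$ of the optimum is
$$\exp\big(\tilde\Theta(\sqrt{nB})\big).$$

Second, we solve the VRPSD exactly with $\exp(\tilde O(n^{3/4}m^{1/2}))$ operations and recourse evaluations. Demands may be heterogeneous, correlated and dependent on the locations. For classical recourse and the demand families described in Section 5.3, we obtain $\exp(\tilde O(n^{1/2}+n^{1/3}m^{2/3}))$. When $m\le n^{1/4}$, this matches the bound of [4] for the deterministic TSP up to logarithmic factors in the exponent.

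Third, we show that the integer L-shaped algorithm, started from the deterministic optimum, eliminates at most $\exp(\tilde O(n^{3/4}m^{1/2}))$ solutions. Without LBFs, and with the usual initial bound on the recourse, the exponent $3/4$ is attained with one vehicle and independent, identically distributed demands. For $m\le\sqrt n$, no deterministic algorithm that only evaluates the recourse function has a better worst-case exponent, apart from logarithmic factors.

Several ingredients have precedents. Aldous and Percus [1] studied by simulation how far near-optimal tours can be from the optimal one. Rhee and Talagrand [21] bounded the number of long edges in a shortest random tour. Exposing one random parameter last to exclude near ties is the idea of the isolation lemma (Mulmuley et al. [18], Beier and Vöcking [3]). Englert et al. [6] estimated near ties between Euclidean distances in their analysis of 2-opt. Our count needs a further argument, because moving one customer changes all its incident edges, and it barely separates two alternatives whose edges are almost collinear. We show that two distinct tours can always be compared at a customer where this degeneracy is harmless.

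Section 2 presents the model. Section 3 bounds the long edges of near-optimal tours, and Section 4 counts these tours. The exact algorithms are given in Section 5, and explicit elimination is analyzed in Section 6. Conclusions follow in Section 7.

## 2. Model and algorithmic framework

Section 2.1 defines the instances and relates their solutions to TSP tours. Section 2.2 recalls the integer L-shaped algorithm.

### 2.1 The VRPSD model

Fix a compact connected region of area one whose boundary consists of finitely many disjoint simple polygons. Let $\mathcal A$ be this region scaled by $\sqrt n$. The customers $v_1,\dots,v_n$ are independent uniform points of $\mathcal A$, and the depot $v_0$ is any point of $\mathcal A$. The travel cost $c(u,v)$ is the length of a shortest path in $\mathcal A$, and $|u-v|$ denotes Euclidean distance. The diameter of $\mathcal A$ under $c$ is $\Delta=\Theta(\sqrt n)$.

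Customer $v_i$ has a nonnegative random demand $\xi_i$ with mean $\mu_i$. A *feasible solution* $x$ consists of $m\le n$ nonempty routes through the depot that together visit every customer once. Each route must have expected demand at most the capacity $D$. The problem is
$$\text{(VRPSD)}\qquad \text{Minimize } cx+\mathcal Q(x), \tag{1}$$
where $cx$ is the planned length and $\mathcal Q(x)$ is the expected recourse cost, with every route in its better orientation. We make two assumptions.

**(A1)** Every ordering of the customers can be cut into $m$ nonempty consecutive blocks, each with expected demand at most $D$.

**(A2)** Every feasible solution satisfies $0\le\mathcal Q(x)\le 3m\Delta$.

Assumption (A1) holds for every feasible instance with equal means. By filling blocks greedily, one sees that it also holds when the filling coefficient $\sum_i\mu_i/(mD)$ is at most $1-\max_i\mu_i/D$.

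Under classical recourse, the number of failures on a route is at most its total demand divided by $D$. Its expectation is thus at most one, and $\mathcal Q(x)\le2m\Delta$ for every joint distribution. The cost of optimal restocking lies between zero and the classical cost. Both policies therefore satisfy (A2).

We write $\lambda=\ln n$ and take $n$ large. Constants, including the exponents of $\lambda$ hidden by a tilde, may depend on the unscaled region. An event holds *with high probability* if its probability tends to one. Every such event below concerns only the customer locations. The conclusions then hold simultaneously for all choices of the remaining data. Arithmetic on real numbers has unit cost.

A *tour* is a Hamiltonian cycle on the customers, without the depot. Let $\tau$ be the length of a shortest tour. The *excess* of a tour $T$ is $\operatorname{ex}(T)=c(T)-\tau$. Define
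$$N(B)=|\{T:\operatorname{ex}(T)\le B\}|,\qquad X(B)=\{x\text{ feasible}:cx\le\tau+B\}.$$
The next lemma uses tour partitioning, as in Haimovich and Rinnooy Kan [9].

**Lemma 2.1.** *Assume (A1) and (A2). Every feasible solution satisfies $cx\ge\tau$, and*
$$|X(B)|\le n^mN(B),\qquad |X(B+2m\Delta)|\ge \frac{N(B)}{2^m m!}. \tag{2}$$
*A feasible solution of minimum planned length has total cost at most $\tau+5m\Delta$. Hence all optimal solutions belong to $X(5m\Delta)$.*

*Proof.* Concatenate the routes of $x$, in any order and orientations, and skip the depot. This gives a tour of length at most $cx$. The solution is recovered by choosing $m$ edges of that tour, which proves the first two claims.

Conversely, (A1) turns any tour $T$ into a feasible solution of length at most $c(T)+2m\Delta$. A given solution arises from at most $2^m m!$ tours. Applying this construction to a shortest tour and using (A2) proves the remaining claims. □

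### 2.2 The integer L-shaped algorithm

We use the version in [13, Section 2.2]. It replaces $\mathcal Q(x)$ by a variable $\Theta\ge L$, where $L\ge0$ is a lower bound on the recourse, and applies branch-and-cut. A node is discarded when its bound reaches the incumbent value $\bar z$.

Suppose that the optimum of a node is a feasible solution $x$ with $cx+\Theta<\bar z$. The algorithm then computes $\mathcal Q(x)$ and updates $\bar z$. If $\Theta\ge\mathcal Q(x)$, it closes the node. Otherwise it adds an optimality cut forbidding the simultaneous use of all $n-m$ edges of $x$ between customers. This cut removes no other feasible solution. In either case we say that $x$ is *explicitly eliminated*. LBFs are optional additional inequalities that bound $\Theta$ from below.

## 3. Long edges in near-optimal tours

Set $R=\lambda^3$. An edge is *long* if its cost exceeds $R$, and *short* otherwise. In this section we show that every long edge of a tour must be paid for by its excess.

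Divide the plane into *cells* by a square grid of side 22. In each cell, fix an equilateral triangle of side one with the same center as the cell. A cell contained in $\mathcal A$ is *marked* if it contains exactly three customers, one within distance $1/100$ of each vertex of its triangle.

**Definition 3.1.** *The customer set is* regular *if every cell contains at most $\lambda$ customers, and every disc of radius $\lambda$ contained in $\mathcal A$ contains a marked cell.*

**Lemma 3.2.** *The customer set is regular with high probability.*

*Proof.* A cell contains at least $k=\lceil\lambda\rceil$ customers with probability at most $484^k/k!=n^{-\omega(1)}$. Only $O(n)$ cells meet $\mathcal A$.

For a Poisson process of intensity one, the cells contained in $\mathcal A$ are marked independently with a constant positive probability. A disc of radius $\lambda-1$ in $\mathcal A$ therefore contains no marked cell with probability $e^{-\Omega(\lambda^2)}$. It suffices to consider the $O(n)$ such discs with integer centers. Conditioning the process on having $n$ points multiplies probabilities by $O(\sqrt n)$. □

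Orient a tour and write $u^+$ for the successor of $u$. A *2-exchange* replaces $(u,u^+)$ and $(w,w^+)$ by $(u,w)$ and $(u^+,w^+)$. The result is again a tour.

**Lemma 3.3.** *On a regular customer set, every tour with a long edge can be shortened by at least $1/100$ with one 2-exchange.*

*Proof.* Let $(a,a^+)$ be long, and let $k$ be the number of corners of $\mathcal A$. A shortest path from $a$ to $a^+$ bends only at corners, so it contains a straight segment of length at least $R/(k+1)$. Put $\rho=R/(5(k+1)^2)$. Some point of that segment is at distance more than $\rho$ from its ends and more than $2\rho$ from all corners. Take this point as the origin. The path then runs straight from $-\rho e$ to $\rho e$ for a unit vector $e$.

The disc of radius $2\rho$ about the origin contains no corner. Hence the component $K$ of its intersection with $\mathcal A$ that contains the origin is convex. The angles of $\mathcal A$ are fixed and $\rho/\lambda\to\infty$, so the disc of radius $3\lambda$ meets at most one side of $\mathcal A$. Thus $K$ contains half of this smaller disc. By regularity, it contains a marked cell within distance $3\lambda$ of the origin.

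For a customer $w$ of that cell, let $u_w$ be the initial unit direction of a shortest path from $w$ to $w^+$. That path contains the point $p=w+u_w/2\in K$. Join $a$ to $w$ through $-\rho e$, and join $a^+$ to $w^+$ through $\rho e$ and $p$. This shows that exchanging $(a,a^+)$ and $(w,w^+)$ saves at least
$$2\rho+\tfrac12-|w+\rho e|-|p-\rho e|
=\tfrac12+\tfrac12\langle u_w,e\rangle-O(\lambda^2/\rho)
=\tfrac14|u_w+e|^2-o(1).$$
If $|u_w+e|\ge1/4$ for one of the three customers, the proof is complete.

Otherwise the three directions are pairwise less than $1/2$ apart. Two sides of the nearly equilateral triangle cannot have such directions. Hence at least two of the customers, $w$ and $w'$, have their successors outside the cell. Their outgoing paths are straight and stay in the cell for a length of at least 10. Join $w^+$ to $w'^+$ through $w+10u_w$ and $w'+10u_{w'}$. Exchanging $(w,w^+)$ and $(w',w'^+)$ then saves at least
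$$20-2|w-w'|-10|u_w-u_{w'}|>1. \qquad\square$$

**Proposition 3.4.** *On a regular customer set, a tour $T$ has at most $200\operatorname{ex}(T)$ long edges, and their total length is at most $201R\operatorname{ex}(T)$.*

*Proof.* Apply Lemma 3.3 until a tour $T'$ without long edges is reached. There are at most $100\operatorname{ex}(T)$ exchanges, so $|T\setminus T'|=|T'\setminus T|\le200\operatorname{ex}(T)$. All long edges of $T$ belong to $T\setminus T'$, and
$$c(T\setminus T')=c(T)-c(T')+c(T'\setminus T)\le(1+200R)\operatorname{ex}(T). \qquad\square$$

## 4. The number of near-optimal tours

Section 4.1 estimates how often two ways of visiting a customer are nearly tied. We use these estimates to bound $N(B)$ from above in Section 4.2 and from below in Section 4.3.

### 4.1 Near ties

Let $1\le\beta\le n$. Suppose that a smooth function $f$ is monotone on an interval and that $|f'|\ge\sigma$ on a subset $S$ of that interval. A change of variables gives
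$$\int_S e^{-\beta|f(t)-\gamma|}\,dt\le\frac{2}{\beta\sigma}\qquad\text{for every }\gamma\in\mathbb R. \tag{3}$$

**Lemma 4.1.** *Let $k\in\{2,4\}$ and fix signs $\epsilon_1,\dots,\epsilon_k$. For points $a_1,\dots,a_k$ of the plane, put*
$$\psi(v)=\sum_{i=1}^k\epsilon_i|v-a_i|,\qquad I=\sup_\gamma\int e^{-\beta|\psi(v)-\gamma|}\,dv,$$
*where $v$ ranges over the points within distance $3R$ of every $a_i$. For every $a_1$, the integral $\int I\,da_2\cdots da_k$ is $\tilde O(\beta^{-1})$ if $k=4$, and $\tilde O(\beta^{-1/2})$ if $k=2$.*

*Proof.* Define
$$r(v)=\min_i|v-a_i|,\qquad s(v)=|\nabla\psi(v)|\le4,\qquad \rho(v)=r(v)s(v)/100.$$
For almost every choice of the $a_i$, we have $\rho>0$ almost everywhere. The Hessian of $\psi$ has norm at most $4/r$. Consequently, if $|w-v|\le\rho(v)$, then
$$|r(w)-r(v)|\le \frac{r(v)}{25},\qquad |\nabla\psi(w)-\nabla\psi(v)|\le \frac{s(v)}{24},\qquad \frac12\le\frac{\rho(w)}{\rho(v)}\le2. \tag{4}$$

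Fix $\gamma$ and let $F=e^{-\beta|\psi-\gamma|}$. On the disc of radius $\rho(w)$ about $w$, the derivative of $\psi$ in the direction of $\nabla\psi(w)$ is at least $s(w)/2$. Apply (3) to the chords in that direction. The average $\bar F(w)$ of $F$ over the disc satisfies
$$\bar F(w)\le\min\Big\{1,\frac{300}{\beta r(w)s(w)^2}\Big\}.$$

Now spread the mass $F(v)\,dv$ uniformly over the disc of radius $\rho(v)/2$ about $v$. By (4), a point $w$ receives mass only from points within distance $\rho(w)$, and the density it receives is at most $16\bar F(w)$. Hence
$$I\le C\int\min\Big\{1,\frac1{\beta r(w)s(w)^2}\Big\}\,dw,$$
where $w$ ranges over the points within distance $4R$ of every $a_i$. This bound does not involve $\gamma$.

Integrate over $a_2,\dots,a_k$ and use the variables $y_i=w-a_i$. We obtain
$$\int I\,da_2\cdots da_k\le CR^{2k}\;\mathbb E\min\Big\{1,\frac1{\beta rs^2}\Big\}, \tag{5}$$
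where the $y_i$ are independent and uniform in the disc of radius $4R$ about the origin. Here $r=\min_i|y_i|$ satisfies $\mathbb E[1/r]\le1$. The variable $s$ is independent of $r$, and is the norm of a sum of $k$ independent uniform unit vectors.

If $k=2$, then $\mathbb P(s\le t)\le t$, so $\mathbb E\min\{1,t^2/s^2\}\le2t$. Taking $t=(\beta r)^{-1/2}$ bounds the expectation in (5) by $2\beta^{-1/2}$.

If $k=4$, let $G$ be a standard planar Gaussian vector. The characteristic function of a uniform unit vector is given by the Bessel function $J_0$, and $|J_0(x)|\le\min\{1,x^{-1/2}\}$. For $0<t\le4$,
$$\mathbb P(s\le t)\le\sqrt e\;\mathbb E\,e^{-s^2/(2t^2)}
=\sqrt e\;\mathbb E\,J_0(|G|/t)^4
\le\sqrt e\;\mathbb E\min\{1,t^2/|G|^2\}
\le Ct^2\ln(8/t).$$
Thus $\mathbb P(s\le1/n)\le1/\beta$, and summing over dyadic ranges gives $\mathbb E[s^{-2};\,s>1/n]=O(\lambda^2)$. The expectation in (5) is therefore $O(\lambda^2/\beta)$. □

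The weaker rate for $k=2$ comes from almost collinear triples. An angle condition involving a fourth point restores the rate $1/\beta$. All angles below lie in $[0,\pi]$.

**Lemma 4.2.** *For points $p,q,d$ of the plane, put*
$$I'=\sup_\gamma\int \exp\big(-\beta\,\big||v-q|-|v-p|-\gamma\big|\big)\,dv,$$
*where $v$ ranges over the points satisfying $|v-p|\le|v-q|\le R$ and $\angle vpd\le\angle pvq$. For every $p$, the integral of $I'$ over all $q$, and over all $d$ with $|d-p|\le R$, is $\tilde O(\beta^{-1})$.*

*Proof.* We may assume that $\ell=|p-q|$ lies in $(0,2R]$. Let $\alpha$ be the angle between $d-p$ and $p-q$. Write $v$ in polar coordinates $(\rho,\pm\varphi)$ about $p$, with $\varphi\in[0,\pi]$ measured from the direction $p-q$. Then
$$|v-q|^2=\rho^2+\ell^2+2\rho\ell\cos\varphi.$$
Since $\varphi$ is an exterior angle of the triangle $pvq$, we have $\angle pvq\le\varphi$. On the domain of integration it follows that $\alpha\le\varphi+\angle vpd\le2\varphi$. We distinguish two cases.

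1) If $\varphi\le3\pi/4$, then $\sin\varphi\ge\alpha/5$. The function $|v-q|-\rho$ is monotone in $\varphi$, and its derivative has absolute value $\rho\ell\sin\varphi/|v-q|\ge\rho\ell\alpha/(5R)$. By (3), this part contributes at most $20R^2/(\beta\ell\alpha)$.

2) If $\varphi>3\pi/4$, the angle of the triangle at $p$ is less than $\pi/4$. So is the angle at $q$, because $|v-p|\le|v-q|$. The function $|v-q|-\rho$ is monotone in $\rho$, with derivative $\cos\angle pvq-1\le-1$. This part contributes at most $\pi R/\beta$.

We also have $I'\le\pi R^2$, and hence $I'\le CR^2\min\{1,1/(\beta\ell\alpha)\}$. Integrating over $d$ gives $O(R^4\lambda/(\beta\ell))$. Integrating over $q$ then gives $O(R^5\lambda/\beta)$. □

### 4.2 Upper bound

We give every tour a record that determines it, and show that the record of a typical near-optimal tour is short.

Call a customer $v$ *interior* if the disc of radius $R$ about $v$ lies in $\mathcal A$. The short edges at an interior customer are straight segments. On a regular customer set, the number $k_0$ of customers that are not interior is $O(\sqrt n\,R\lambda)$.

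Write $T(v)$ for the unordered pair of neighbors of $v$ in a tour $T$. Define
$$Z=\sum_Te^{-\beta\operatorname{ex}(T)},\qquad \pi_v(P)=\frac1Z\sum_{T:\,T(v)=P}e^{-\beta\operatorname{ex}(T)}.$$

**Definition 4.3.** *Let $v$ be interior, and let $P\neq P'$ be pairs of other customers, all within distance $R$ of $v$. They are* rivals at $v$ *in either of the following cases.*

1) *The pairs are disjoint.*

2) *The pairs are $\{a,p\}$ and $\{a,q\}$, in either order, with $|v-p|\le|v-q|$, and some customer $d\notin\{v,p,q\}$ satisfies $|d-p|\le R$ and $\angle vpd\le\angle pvq$.*

*A customer $v$ is* contested *in $T$ if $T(v)$ has a rival $P'$ at $v$ with $\pi_v(P')\ge\pi_v(T(v))$. The* record *of $T$ is the set of entries $(v,T(v))$ such that $v$ is contested in $T$, is incident to a long edge of $T$, or is not interior.*

**Lemma 4.4.** *Distinct tours have distinct records.*

*Proof.* Suppose that $T\ne T'$ have the same record, and let $S=\{v:T(v)\ne T'(v)\}$. No customer of $S$ has an entry in that record. Thus every $v\in S$ is interior and has only short edges in both tours. Moreover, $T(v)$ and $T'(v)$ are not rivals at $v$, since otherwise $v$ would be contested in one of the tours.

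In particular, $T(v)$ and $T'(v)$ share exactly one customer. The symmetric difference of the tours is therefore a union of vertex-disjoint cycles alternating between $T$ and $T'$. Each cycle has at least four vertices.

On one such cycle, choose a vertex $v$ at which the angle between the two cycle edges is largest. Let $p$ be its nearer neighbor on the cycle and $q$ its other neighbor. Let $d\neq v$ be the other neighbor of $p$. Then $d\notin\{v,p,q\}$, $|d-p|\le R$ and $\angle vpd\le\angle pvq$. Hence $T(v)$ and $T'(v)$ are rivals at $v$, a contradiction. □

If a tour is drawn with probability $e^{-\beta\operatorname{ex}(T)}/Z$, its expected number of contested customers is at most
$$Y_\beta=\sum_v\ \sum_{(P,P')\text{ rivals at }v}\min\{\pi_v(P),\pi_v(P')\}.$$

**Lemma 4.5.** *The expectation of $Y_\beta$ over the customer locations is $\tilde O(n/\beta)$.*

*Proof.* Let $W_v(\{a,b\})$ be the sum of $e^{-\beta c(H)}$ over all Hamiltonian paths $H$ from $a$ to $b$ on the customers other than $v$. It does not depend on the location of $v$. As a function of the pair, $\pi_v(\{a,b\})$ is proportional to $W_v(\{a,b\})e^{-\beta(c(v,a)+c(v,b))}$.

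The smaller of two positive probabilities is at most their ratio, smaller over larger. Rivals therefore satisfy
$$\min\{\pi_v(P),\pi_v(P')\}\le\exp\Big(-\beta\Big|\sum_{a\in P}|v-a|-\sum_{a\in P'}|v-a|-\gamma\Big|\Big), \tag{6}$$
where $\gamma=\beta^{-1}\ln(W_v(P)/W_v(P'))$ depends only on the other locations.

Fix the indices of the customers involved and integrate over the location of $v$ first. There are at most $n^j$ choices of $j$ distinct indices, and their locations have joint density $n^{-j}$. These two factors cancel.

For disjoint pairs, the integral of (6) over $v$ is at most the quantity $I$ of Lemma 4.1 with $k=4$. Since $a_1$ ranges over an area $n$, these pairs contribute $\tilde O(n/\beta)$.

For the other rivals, sum also over the customer $d$ of Definition 4.3. The common customer $a$ cancels from the two sums in (6), so the integral over $v$ is at most the quantity $I'$ of Lemma 4.2. Either $a=d$, or integration over $a$, which lies within $2R$ of $p$, adds a factor $O(R^2)$. Since $p$ ranges over an area $n$, the contribution is again $\tilde O(n/\beta)$. □

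**Theorem 4.6.** *With high probability, $\ln N(B)=\tilde O(\sqrt{nB})$ simultaneously for all $B\ge1$.*

*Proof.* Consider the $O(\lambda)$ powers of two $\beta$ in $[1201\lambda,n]$. Apply Markov's inequality to Lemma 4.5, allowing a factor $\lambda^2$. With high probability, $Y_\beta=\tilde O(n/\beta)$ for all these values and the customer set is regular. Fix such a customer set.

The tours with at most $2Y_\beta$ contested customers account for at least half of $Z$. Suppose that such a tour has excess in $[j,j+1)$. By Proposition 3.4, its record has at most $2Y_\beta+k_0+400(j+1)$ entries. There are at most $n^{3k}$ records with at most $k$ entries. Lemma 4.4 now gives
$$\frac Z2\le\sum_{j\ge0}e^{-\beta j}\,n^{3(2Y_\beta+k_0+400(j+1))}\le2\,n^{3(2Y_\beta+k_0+400)}.$$
Since $N(B)\le e^{\beta B}Z$, we obtain
$$\ln N(B)\le\beta B+\tilde O(n/\beta+\sqrt n).$$
For $B\le n$, choose $\beta$ between $1201\lambda\sqrt{n/B}$ and twice that value. For $B>n$, use $N(B)\le n!$. □

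### 4.3 Lower bound

We now find many pairs of close customers whose order in a shortest tour can be reversed almost for free.

**Theorem 4.7.** *With high probability, $\ln N(B)=\tilde\Omega(\sqrt{nB})$ simultaneously for all $1\le B\le n$.*

*Proof.* Let $\eta=\lambda^{-C_0}$, where the constant $C_0$ is chosen below. Select $\Theta(n/R^2)$ cells whose centers are at least $10R$ apart, such that the disc of radius $3R$ about each center lies in $\mathcal A$.

A selected cell is a *twin cell* if it contains exactly two customers, their midpoint $z$ lies in the concentric unit square, and their distance $2h$ is at most $2\eta$. Write their positions, in order of index, as $z\pm he_\theta$, where $e_\theta=(\cos\theta,\sin\theta)$. A selected cell is a twin cell with probability $\Theta(\eta^2)$. Let $M$ be the number of twin cells. A Chernoff bound and the Poisson comparison in Lemma 3.2 show that, with high probability, $M=\Theta(\mathbb EM)=\Theta(\eta^2n/R^2)$.

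Let $\mathcal G$ specify the twin cells, the indices of their customers, their values of $h$, and all other customer locations. Given $\mathcal G$, the midpoints $z_i$ and angles $\theta_i$ of the twin cells are independent and uniform. Regularity is determined by $\mathcal G$.

*Stable cells.* Fix a twin cell $i$. Consider the pairs $P=\{a,b\}$ of customers outside that cell and within distance $2R$ of its center. None of these customers is a twin. Let $H(P)$ be the length of a shortest Hamiltonian path from $a$ to $b$ on the $n-2$ customers outside the cell, and put
$$f(P)=H(P)+|z_i-a|+|z_i-b|.$$
Call the cell *stable* if, for all such pairs $P=\{a,b\}$ and $P'\ne P$,
$$|z_i-a|+|z_i-b|-|a-b|>20\eta,\qquad |f(P)-f(P')|>20\eta. \tag{7}$$
This condition does not involve $\theta_i$.

Condition only on a given cell being a twin cell with given indices. The other customers are then independent with density at most $2/n$, and the midpoint is independent of them and uniform in a unit square. Every violation of (7) has the form $|\psi(z_i)-\gamma|\le20\eta$, where $\psi$ is as in Lemma 4.1 and $\gamma$ does not depend on $z_i$.

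Apply that lemma with $\beta=1/(20\eta)$, and sum over the two, three or four customers involved as in Lemma 4.5. The point $a_1$ ranges over an area $O(R^2)$, as does a customer common to $P$ and $P'$. Thus the conditional probability of instability is at most $\lambda^C\sqrt\eta$, with $C$ independent of $C_0$. Choose $C_0$ to make this at most $\lambda^{-6}$.

Let $U$ be the number of unstable twin cells. By Markov's inequality, with high probability $\mathbb E[U\mid\mathcal G]\le\lambda^{-4}M$. From now on we condition on a value of $\mathcal G$ for which this holds, the customer set is regular, and $M=\tilde\Omega(n)$.

*The shortest tour at a stable cell.* Let $T^*$ be a shortest tour. It has no long edge, by Proposition 3.4. If the twins of a stable cell were not consecutive, removing one would save more than $18\eta$ by (7). Reinserting it beside the other would cost at most $4\eta$. Hence they are consecutive.

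The shortest tour that visits the twins consecutively between the members of $P$ has length in $[f(P),f(P)+4\eta]$. By (7), their outer neighbors in $T^*$ form the unique pair $P_i=\{a,b\}$ minimizing $f$. Swapping the twins changes the length, up to sign, by
$$g(\theta_i)=|a-z_i-he_{\theta_i}|+|b-z_i+he_{\theta_i}|-|a-z_i+he_{\theta_i}|-|b-z_i-he_{\theta_i}|.$$
The function $g$ is $4\eta$-Lipschitz and satisfies $g(\theta+\pi)=-g(\theta)$. Let $\theta_i^0$ be its least nonnegative zero. For $0<\delta\le1$, let $E_i$ be the event that cell $i$ is stable and $\theta_i$ lies within $\pi\delta$ of $\theta_i^0$ on the circle. On $E_i$, the swap costs at most $\delta$.

*The number of cheap swaps.* Let $K$ be the number of events $E_i$ that occur. Neither stability of cell $i$ nor $\theta_i^0$ depends on $\theta_i$, so
$$(1-\lambda^{-4})M\delta\le\mathbb EK\le M\delta.$$

For $i\neq j$, fix all variables except $\theta_i$ and $\theta_j$. Changing $\theta_j$ changes each value $H(P)$ of cell $i$ by at most $8\eta$. By (7), the pair $P_i$ is therefore the same for all values of $\theta_j$ at which cell $i$ is stable, and so is $\theta_i^0$. The same holds with $i$ and $j$ exchanged. Hence $E_i\cap E_j$ confines $(\theta_i,\theta_j)$ to a product of two fixed arcs, and $\mathbb P(E_i\cap E_j)\le\delta^2$.

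It follows that $\mathbb EK^2\le M\delta+M^2\delta^2$. Chebyshev's inequality gives
$$\mathbb P(K<M\delta/2)=O\big(1/(M\delta)+\lambda^{-4}\big).$$
With high probability, $K\ge M\delta/2$ for all the $O(\lambda)$ values $\delta=2^{-t}$ in $[n^{-1/2}/2,1]$.

Given $B$, choose such a $\delta$ in $[\frac12\sqrt{B/n},\sqrt{B/n}]$, and keep $\lceil M\delta/2\rceil\le n\delta$ cheap swaps. They affect disjoint sets of edges. Every subset of them gives a different tour, with excess at most $n\delta^2\le B$. Hence $N(B)\ge2^{M\delta/2}$. □

## 5. Exact algorithms

The partial routes of [13] decompose a solution at single articulation vertices. Here we decompose it along cuts containing many edges, but far fewer than $n$. Section 5.1 constructs these cuts, and Sections 5.2 and 5.3 apply them to the VRPSD.

### 5.1 A dynamic program for near-optimal tours

The *width* of a tour in an ordering $u_1,\dots,u_n$ of the customers is the maximum, over $i$, of the number of its edges with exactly one end in $\{u_1,\dots,u_i\}$. We use shifted grids, as in Arora [2].

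**Lemma 5.1.** *Let the customer set be regular, $B\ge1$ and $\ell=\lceil B^{1/3}\rceil$. There are $\ell$ explicit orderings such that every tour of excess at most $B$ has width at most*
$$w=\lambda^5(\sqrt n+B^{2/3})$$
*in one of them.*

*Proof.* For $t=0,\dots,\ell-1$, take the grid of boxes of side $\ell$ with a corner at $(t,t)$. Order the customers by grid column, and within a column by height.

A long edge $e$ has its ends in different boxes for at most $2(c(e)+1)$ values of $t$. By Proposition 3.4, for some $t$ only $O(RB/\ell)$ long edges of the tour have this property. Fix this $t$.

A prefix of the ordering is delimited by two vertical lines and one horizontal line. A short edge leaving it has an end within distance $R$ of one of these lines. By regularity, there are $O(\sqrt nR\lambda)$ such edges. A long edge leaving it either joins different boxes or lies in the single box split by the prefix. That box has $O(\ell^2\lambda)$ customers. The sum of these three bounds is at most $w$. □

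Give each arc of a directed tour a position in $\mathbb Z_n$, increasing by one at each customer. Give it also a label from a set of size $n^{O(1)}$. A cost is *local* if it is a sum over the customers of terms, possibly infinite, that depend only on the customer and on its two arcs with their positions and labels.

**Lemma 5.2.** *For a given ordering, the labeled directed tours of width at most $w$ correspond bijectively to the source-to-sink paths of an acyclic network of size $n^{O(w)}$. Every local cost is represented by path lengths in this network.*

*Proof.* A node of layer $i$ is a set of at most $w$ arcs, with positions and labels, each having exactly one end in $\{u_1,\dots,u_i\}$. The source and the sink are the empty sets in layers $0$ and $n$.

A transition chooses one arc entering $u_{i+1}$ and one leaving it, with consecutive positions. The chosen arcs whose other end is earlier must be exactly the arcs of the current set incident to $u_{i+1}$. They are removed from the set, and the other chosen arcs are added. The length of the transition is the local term of $u_{i+1}$.

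A complete path specifies a cover of the customers by directed cycles. The positions force each cycle to have length divisible by $n$, so the cover is a tour. Conversely, a labeled directed tour of width at most $w$ determines exactly one path. □

### 5.2 Arbitrary recourse

**Theorem 5.3.** *With high probability, every instance satisfying (A1) and (A2) on the random customer set can be solved to optimality with*
$$\exp\big(\tilde O(n^{3/4}m^{1/2})\big)$$
*operations and evaluations of $\mathcal Q$.*

*Proof.* Set $B=5m\Delta=O(m\sqrt n)$. For each ordering of Lemma 5.1, build the network of Lemma 5.2 with tour length as the cost and without labels. The shortest path over all these networks has length $\tau$.

Compute the distance from every node to its sink. List all paths of length at most $\tau+B$ by backtracking, extending a partial path only if it has such a completion. Every tour of excess at most $B$ appears at least once and at most $2n\ell$ times.

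For each listed tour, try all ways of removing $m$ edges and joining the resulting paths to the depot. Evaluate the feasible solutions obtained and keep the best. By Lemma 2.1 and its proof, this solution is optimal.

The work is at most $n^{O(w+m)}N(B)$. Both $w$ and $m$ are $\tilde O(\sqrt{nB})$, so Theorem 4.6 gives the stated bound. □

### 5.3 Classical recourse

Enumeration can be avoided when the expected recourse at a customer depends on a short summary of its predecessors.

**(A3)** Recourse is classical. Each customer has a vector $t_i$ of fixed dimension whose entries are nonnegative integers bounded by a fixed polynomial in $n$. Write $t(S)=\sum_{v_i\in S}t_i$. The expected demand of $S$ is a function of $t(S)$. The expected number of failures at $v_i$, when $S$ is the set of its predecessors on its route, is a function $\phi_i(t(S))$. These functions can be evaluated in polynomial time.

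Such functions exist for independent demands drawn from a fixed number of distributions, with $t_i$ indicating the distribution of $\xi_i$. This includes identically distributed demands and finitely many truncated normal distributions. They also exist for independent Poisson demands with polynomially bounded integer means, with $t_i=\mu_i$. In these examples we assume, as usual, that the failure probabilities can be evaluated.

**Theorem 5.4.** *With high probability, every instance satisfying (A1) and (A3) on the random customer set can be solved to optimality in time*
$$\exp\big(\tilde O(n^{1/2}+n^{1/3}m^{2/3})\big).$$

*Proof.* Classical recourse satisfies (A2). Represent a solution by the concatenation of its oriented routes. Label the arc leaving a customer with the route number, the sum of the vectors $t_i$ on that route up to and including the customer, and a flag indicating whether the route ends there.

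All consistency conditions are local. After a flagged arc, the sum restarts from zero and the route number increases by one. The exception is the arc in position zero, which must be flagged, must carry route number $m$, and is followed by route number one. After an unflagged arc, the route number is unchanged. The expected demand associated with each sum must be at most $D$. Any violation receives infinite cost.

An arc $(u,v)$ costs $c(u,v_0)+c(v_0,v)$ if it is flagged, and $c(u,v)$ otherwise. Customer $v_i$ adds $2c(v_0,v_i)\phi_i(t)$, where $t$ is the sum on its incoming arc, or zero if that arc is flagged. This cost is local.

Every path of finite length thus represents a feasible oriented solution with its exact cost. By Lemmas 2.1 and 5.1 with $B=5m\Delta$, an optimal solution in its best orientations is represented in one of the networks. A shortest path computation finds it in time $n^{O(w)}$. □

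This bound has the form $\exp(n^{1-\Omega(1)})$ whenever $m\le n^{1-\varepsilon}$ for a fixed $\varepsilon>0$.

## 6. The number of explicitly eliminated solutions

We now return to the measure used by Jabali et al. [13]. Section 6.1 treats the integer L-shaped algorithm, and Section 6.2 treats deterministic algorithms that only evaluate the recourse function.

### 6.1 The integer L-shaped algorithm

**Theorem 6.1.** *With high probability, the following statements hold.*

1) *Assume (A1) and (A2), and take a feasible solution of minimum planned length as the first incumbent. With or without valid LBFs, and for every branching and node selection rule, the algorithm explicitly eliminates at most $\exp(\tilde O(n^{3/4}m^{1/2}))$ solutions.*

2) *Let $m=1$ and use classical recourse. Let the demands be independent, each equal to $D$ with probability $1/n$ and to zero otherwise. If no LBFs are used and $L\le2\min_ic(v_0,v_i)$, the algorithm explicitly eliminates at least $\exp(\tilde\Omega(n^{3/4}))$ solutions, whatever the first incumbent.*

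The bound $L$ used in [13, 15] charges failures to the customers nearest the depot, and so satisfies the condition in the second statement.

*Proof.* In the first case, $\bar z\le\tau+5m\Delta$ throughout the algorithm, by Lemma 2.1. Since $\Theta\ge0$, every explicitly eliminated solution belongs to $X(5m\Delta)$. The claim follows from (2) and Theorem 4.6.

In the second case, every route through all customers is feasible. The probability of a failure in position $j$ is
$$\frac1n\Big(1-\Big(1-\frac1n\Big)^{j-1}\Big),$$
which is at least $1/(3n)$ for $j\ge n/2+1$. On a regular customer set, at most $n/4$ customers lie within distance $\sqrt n/\lambda$ of the depot. Every route, in either orientation, therefore has recourse cost at least
$$\Big(\frac n4-1\Big)\frac1{3n}\cdot\frac{2\sqrt n}{\lambda}\ge\frac{\sqrt n}{7\lambda}.$$
Hence the optimal value satisfies $z^*\ge\tau+\sqrt n/(7\lambda)$.

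Every point of $\mathcal A$ is within travel distance $O(\lambda)$ of a disc of radius $\lambda$ contained in $\mathcal A$. Thus $\min_ic(v_0,v_i)=O(\lambda)$. Take any tour of excess at most $\sqrt n/(10\lambda)$ and insert the depot beside its nearest customer. Different tours give different solutions, and each such solution $x$ satisfies $cx+L<z^*$.

As long as $(x,L)$ is feasible at a node, the bound of that node is below $z^*$. Neither rule of Section 2.2 can then discard or close the node. Hence $x$ must be removed by its own optimality cut. By Theorem 4.7, there are $\exp(\tilde\Omega(n^{3/4}))$ such solutions. □

Theorem 6.1 counts eliminated solutions and gives no upper bound on the number of branch-and-cut nodes. Certain branch-and-bound algorithms need nearly exponential trees even for the random Euclidean TSP (Frieze and Pegden [7]). This is why the algorithms of Section 5 use dynamic programming.

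### 6.2 Recourse as a black box

**Theorem 6.2.** *With high probability, the following holds for all $m\le\sqrt n$ and all expected demands satisfying (A1). Suppose that a deterministic algorithm accesses $\mathcal Q$ only by evaluating it at feasible solutions, and solves (1) for every function $\mathcal Q$ satisfying (A2). Then it makes $\exp(\tilde\Omega(n^{3/4}m^{1/2}))$ evaluations for some such function.*

*Proof.* Let $B=\min\{m\Delta/2,n\}$, so that $B=\Theta(m\sqrt n)$. By (2) and Theorem 4.7, the set $X(B+2m\Delta)$ has $\exp(\tilde\Omega(n^{3/4}m^{1/2}))$ members. The divisor $2^mm!$ is negligible because $m\le\sqrt n$.

Run the algorithm on the constant function $\mathcal Q=3m\Delta$. Its output has cost at least $\tau+3m\Delta$. Suppose that some $x\in X(B+2m\Delta)$ is neither evaluated nor returned. Changing $\mathcal Q(x)$ to zero leaves the execution unchanged, but gives $x$ a cost of at most $\tau+\frac52m\Delta$. This contradicts correctness. Hence all but at most one member of the set are evaluated. □

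The functions in this proof need not arise from a demand distribution. The theorem shows that improving the exponent of Theorem 5.3 deterministically requires more information about the recourse than (A2), such as that used in Theorem 5.4.

## 7. Conclusions

We have shown that, under (A1) and (A2), random planar instances of the VRPSD with at most $n^{1/2-\varepsilon}$ vehicles can with high probability be solved with subexponentially many operations and recourse evaluations. For a fixed fleet, the logarithm of the effort is $\tilde\Theta(n^{3/4})$ for deterministic algorithms that treat the recourse as a black box. It is $\tilde O(n^{1/2})$ for classical recourse under (A3). These results are consistent with the observed success of integer L-shaped algorithms on instances with a few long routes.

The bounds are asymptotic and their hidden factors are large. They do not cover worst-case customer locations, and we make no claim about computing times on instances of benchmark size.

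Two questions remain. The first is whether LBFs reduce the exponent $3/4$. The tours constructed in Theorem 4.7 differ only by swaps within disjoint pairs, which is the kind of variation that the general partial routes of [13] can aggregate. The second is whether optimal restocking with independent demands admits the exponent $1/2$.
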